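# Fixing the Cost and Dropping the Discriminator: Minimax Rates for Decoupled Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning trains a discriminator on expert and learner data together. Score-matching imitation (SMILING; Wu et al., 2025) instead minimizes a cost fitted once to the expert's states, plus a fixed convex regularizer of the learner's state distribution. We call such objectives *decoupled*, and we determine how much expert data they need when nothing is assumed about the scores.

Suppose that states lie in $[-1,1]^d$, the true cost belongs to a known class of $M$ bounded Lipschitz functions, and $N$ independent expert states are given. With optimization oracles, a regularized form of score matching has per-step imitation gap $\tilde O(\sqrt{v\Delta_0}+\Delta_0)$. Here $\Delta_0=\sqrt{d\log M/N}$, and $v$ is the variance of the expert's per-state cost. Our main result is a matching lower bound, for a worst-case cost class and $v\ge\Delta_0$, against every decoupled objective with a Lipschitz regularizer. It concerns the worst near-minimizer at inverse-polynomial tolerance, and requires $d$ and $\log M$ to be at least logarithmically large. In this regime, accuracy $\varepsilon$ takes $\tilde\Theta(d\log M/\varepsilon^4)$ expert states with a decoupled objective, while $O(\log M/\varepsilon^2)$ suffice with a discriminator.

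## 1 Introduction

Adversarial imitation learning (IL) has a guarantee that asks very little. If the true cost is one of $M$ known functions, then $O(\log M/\varepsilon^2)$ expert states determine an objective whose minimizers lose at most $\varepsilon$ per step, in any environment (Syed & Schapire, 2007). Neither the expert's state distribution nor the learner's has to be modeled. The drawback is that a discriminator must keep comparing the two.

Wu et al. (2025) proposed SMILING to avoid this comparison. It fits one diffusion model to the expert's states and another to the learner's, and uses the difference of their losses as a cost. They prove variance-dependent bounds that can improve on the classical guarantee. However, their analysis assumes that the model class contains the score function of *every policy*. Discriminators need no such assumption, which leaves a basic question open:

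> ***Given only the information that a discriminator needs, how well can a method like score matching imitate?***

We answer this question for a family that contains SMILING with any score class and any bounded training loss. In a *decoupled* method, the demonstrations enter only through a cost that is learned once, without access to the dynamics. The policy then minimizes this cost plus a fixed convex regularizer of its own state distribution.

First, **score matching can achieve variance-dependent bounds without realizability**. For a finite class of Lipschitz costs on $[-1,1]^d$, we build a score class and two penalties from the costs alone. The resulting guarantee has the same form as that of Wu et al., with statistical error $\tilde O(\sqrt{d\log M/N})$ (Theorem 1).

Second, **no decoupled method does better in the worst case** (Theorem 2). The lower bound allows any estimator of the cost and any Lipschitz convex regularizer. The expert is optimal, and the learner optimizes over all policies, including mixtures. The bound applies to the worst policy within the optimization tolerance, and depends on that tolerance only through logarithms. It requires $d$ and $\log M$ to exceed a logarithm of the other parameters.

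Decoupling therefore multiplies the worst-case number of demonstrations by $\tilde\Theta(d/\varepsilon^2)$, and regularized score matching pays no more than this. These results are statistical. We make no claim about running time or the number of environment interactions.

## 2 Related Works

**Adversarial Imitation Learning.** Abbeel & Ng (2004) match feature expectations in Euclidean norm, with a sample bound nearly linear in the number of features. Syed & Schapire (2007) make this dependence logarithmic through a game, a viewpoint developed further by Ho & Ermon (2016) and Swamy et al. (2021). Recent work gives second-order bounds (Li et al., 2026) and fast rates for regularized criteria (Zhou et al., 2026; Schlaginhaufen & Kamgarpour, 2026). Bousquet et al. (2020) characterize when a generator can fool a class of discriminators in finitely many rounds. In all of these games, the discriminator sees both distributions.

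**Discriminator-Free Imitation Learning.** The closest work is Wu et al. (2025), whose objective and no-regret reduction we keep. Other approaches learn a fixed cost (Wang et al., 2019; Liu et al., 2020), match kernel embeddings (Kim & Park, 2018), or combine a target density with a state-entropy bonus (Lee et al., 2019). We know of no earlier lower bound that separates all decoupled objectives from adversarial ones. A related phenomenon for one particular objective is the suboptimality of least squares over convex sets (Chatterjee, 2014).

**Likelihoods and Lower-Bound Techniques.** The identity between denoising loss and log-likelihood is known (Song et al., 2021; Kong et al., 2023). So is the idea of improving a model's likelihood by tilting it with a distinguishing test (Dudík et al., 2007; Alvarez-Melis et al., 2022). Our penalties draw on entropy penalization (Koltchinskii, 2009) and quadratic offsets (Liang et al., 2015). Our hard cost class resembles the composed query classes of Bun et al. (2014). One step of our lower bound is a Gaussian version of the blowing-up argument of Ahlswede et al. (1976).

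## 3 Preliminaries

### 3.1 Markov Decision Processes

States lie in $[-1,1]^d$. An episode starts at a fixed, uncounted state $s_0$ and then visits $s_1,\dots,s_H$. Policies may be randomized and history dependent. Let $d^\pi$ be the average of the laws of $s_1,\dots,s_H$ under $\pi$.

We write $Qf=\int f\,dQ$. For a cost $c^\star$ with values in $[0,1]$, let
$$V^\pi=H\cdot d^\pi c^\star,\qquad \mathrm{Var}^\pi=\mathrm{Var}_{s\sim d^\pi}\big(c^\star(s)\big).$$
Wu et al. state their bound using the variance of the total return. Their proof applies a mean–variance inequality to the cost of a single state, so the quantity it controls is $H^2\mathrm{Var}^\pi$. We use the latter throughout.

### 3.2 Imitation Learning

The learner receives $N$ independent states from $d^{\pi^e}$, with empirical distribution $\hat P$. It knows a class $\mathcal C\ni c^\star$ of at most $M$ costs, where $M\ge3$. The *imitation gap* of a policy $\pi$ is $V^\pi-V^{\pi^e}$.

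### 3.3 Diffusion Models

Let $q_t(\cdot\mid s)=\mathcal N(e^{-t}s,(1-e^{-2t})I)$ be the Ornstein–Uhlenbeck (OU) kernel. The denoising loss of a score model $g$ at a state $s$ is
$$\mathrm{SM}(g,s)=\int_0^\infty\mathbb E_{s_t\sim q_t(\cdot\mid s)}\Big[\|g(s_t,t)-\nabla\log q_t(s_t\mid s)\|^2-\|s_t+\nabla\log q_t(s_t\mid s)\|^2\Big]dt .$$
The subtracted term does not depend on $g$. It keeps the integral finite and cancels whenever two models are compared. The notation $\tilde O$ and $\tilde\Theta$ hides polylogarithmic factors, but not powers of $\log M$.

## 4 Algorithm

We first define the family of methods that we study.

**Definition 1 (Decoupled method).** A decoupled method consists of:

- a possibly randomized map from $N$ expert states to a cost $\hat\ell$ with values in $[0,1]$;
- a fixed convex functional $R$ on state distributions, which is 1-Lipschitz in total variation.

Both may depend on $\mathcal C$ and $N$, but not on the MDP. The objective is
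$$J_{\hat\ell}(Q)=Q\hat\ell+R(Q).$$
A policy $\pi$ is an *$\eta$-minimizer* if $J_{\hat\ell}(d^\pi)\le\inf_{\pi'}J_{\hat\ell}(d^{\pi'})+\eta$. We write $\mathrm{Gap}_\eta$ for the supremum of the imitation gap over all $\eta$-minimizers.

The unit bounds are a normalization, since rescaling the objective only rescales $\eta$.

For SMILING with a bounded loss, $\hat\ell$ is the loss of the expert's model and $R(Q)=-\inf_g Q\,\mathrm{loss}(g,\cdot)$. The same holds for any other model class and bounded loss. Squared feature or kernel distance is also decoupled, as one sees by expanding the square. A fixed learned cost corresponds to $R=0$. The adversarial objective $\max_{c\in\mathcal C}(Qc-\hat Pc)$ is not of this form, because the data appear inside the maximum.

We now construct a decoupled method based on score matching. Let $\{\psi_i\}_{i\in I}$ list the test functions
$$\psi=\gamma\,(c-b)^r,\qquad c\in\mathcal C,\quad r\in\{1,2\},\quad b\in\tfrac1N\{0,\dots,N\},\quad\gamma\in\tfrac1{32N}\{-N,\dots,N\},$$
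and put $\phi_i=\log(1+\psi_i)$. For $\beta$-Lipschitz costs and failure probability $\delta$, set
$$L=d\,(2+\log(\beta N)),\qquad \nu=\log|I|,\qquad\iota=\log\frac{6N}\delta,\qquad\Delta=\sqrt{\frac{L\nu\iota}{N}},\qquad\kappa=\frac L\Delta .$$

For a probability vector $\lambda$ on $I$, let $f_\lambda=\kappa\sum_i\lambda_i\phi_i$. Let $g_\lambda(\cdot,t)$ be the score at OU time $t$ of the density proportional to $e^{f_\lambda(x)-\|x\|^2/2}$. Our training loss is
$$\ell_\lambda(s)=\mathrm{SM}(g_\lambda,s)+\kappa\sum_i\lambda_i\phi_i(s)^2+\frac L\nu\,\mathrm{KL}(\lambda\,\|\,\mathrm{Unif}(I)).\tag{1}$$
Its excess risk under $Q$ is $\mathcal E_\lambda(Q)=Q\ell_\lambda-\min_{\lambda'}Q\ell_{\lambda'}$.

> **Algorithm 1** (Regularized score-matching imitation)
>
> 1. Fit the expert's model: $\hat\lambda\leftarrow\arg\min_\lambda\hat P\ell_\lambda$.
> 2. For $k=1,\dots,K$:
>    - Fit the learner's model $\lambda^{(k)}$ by a no-regret update on states from $\pi^{(1)},\dots,\pi^{(k-1)}$.
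>    - Compute $\pi^{(k)}$ by RL with the cost $c^{(k)}=\ell_{\hat\lambda}-\ell_{\lambda^{(k)}}$.
> 3. Return the uniform mixture $\pi^{(1:K)}$.

**Remark (What the models learn).** The scores $g_\lambda$ need not approximate the true score of any policy. The proof uses only that each model can be tilted by any one test at a small price. The two penalties make the expert's fit stable.

## 5 Theoretical Results

Our upper bound uses the following two assumptions.

**Assumption 1.** Every $c\in\mathcal C$ is a $\beta$-Lipschitz map from $\mathbb R^d$ to $[0,1]$, where $\beta\ge1$.

On $\{\pm1\}^d$, every $[0,1]$-valued cost has such an extension with $\beta=1$. The second assumption describes the optimization oracles, as in Wu et al. (2025).

**Assumption 2.** The iterates of Algorithm 1 satisfy:

(a) $\sum_kd^{\pi^{(k)}}\ell_{\lambda^{(k)}}\le\min_\lambda\sum_kd^{\pi^{(k)}}\ell_\lambda+\mathrm{Regret}(K)$;

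(b) $d^{\pi^{(k)}}c^{(k)}\le\inf_\pi d^\pi c^{(k)}+\epsilon_{\rm RL}$ for every $k$.

The loss (1) is bounded and convex in $\lambda$ by Lemma 5, so (a) is an online convex optimization problem.

**Theorem 1 (Upper bound).** Suppose Assumption 1 holds. With probability at least $1-\delta$, every policy $\pi$ with $\mathcal E_{\hat\lambda}(d^\pi)\le\mathcal E_{\hat\lambda}(d^{\pi^e})+\epsilon_{\rm opt}$, where $\epsilon_{\rm opt}\ge0$, satisfies
$$V^\pi-V^{\pi^e}=O\Big(H\sqrt{\min(\mathrm{Var}^{\pi^e},\mathrm{Var}^\pi)\cdot\epsilon}+H\epsilon\Big),\qquad\epsilon=\Delta+\epsilon_{\rm opt}.$$
Here $\Delta=\tilde O(\sqrt{d\log M/N})$. Under Assumption 2, the output of Algorithm 1 qualifies with $\epsilon_{\rm opt}=\epsilon_{\rm RL}+\mathrm{Regret}(K)/K$.

A discriminator achieves a bound of this form, in terms of the expert's variance, with $\epsilon=\tilde O(\log M/N)$ (Appendix A). Our main theorem shows that this difference cannot be removed.

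**Theorem 2 (Lower bound).** There are absolute constants $C_0,c_0>0$ such that the following holds. Let $\eta\in(0,1/3]$, $v\in[1/N,1]$ and $\Lambda=\log\big(Nd(\log M)/\eta\big)$. Suppose that $\min(d,\log M)\ge C_0\Lambda$.

Then there is a class $\mathcal C$ of at most $M$ costs, satisfying Assumption 1 with $\beta=1$, with the following property. For every decoupled method there are a finite MDP, a cost $c^\star\in\mathcal C$, and a deterministic optimal expert with $\mathrm{Var}^{\pi^e}\le V^{\pi^e}/H\le v$, such that
$$\mathbb E\,\mathrm{Gap}_\eta\ \ge\ \frac{c_0H}{\Lambda^{6}}\,\min\Big\{v,\ \sqrt v\,\Big(\frac{d\log M}{N}\Big)^{1/4}\Big\}.$$

**Corollary 3 (Minimax rate).** Let $\eta=N^{-2}$, assume the conditions of Theorem 2, and let $\sqrt{d\log M/N}\le v\le1$. Then
$$\sup_{\mathcal C}\ \inf_{\text{decoupled methods}}\ \sup_{\text{MDP},\ c^\star\in\mathcal C,\ \pi^e:\ \mathrm{Var}^{\pi^e}\le v}\mathbb E\,\mathrm{Gap}_\eta=\tilde\Theta\Big(H\sqrt v\,\Big(\frac{d\log M}N\Big)^{1/4}\Big).$$
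The outer supremum ranges over classes of at most $M$ costs that satisfy Assumption 1 with $\beta=1$.

The proofs are in Appendices B and C.

**Sample efficiency compared with discriminators.** At $v=1$, a gap of $\varepsilon H$ requires $\tilde\Theta(d\log M/\varepsilon^4)$ expert states, against $O(\log M/\varepsilon^2)$ with a discriminator. The factor $d$ is present even when $M$ is polynomial in $d$ and $N$. This is consistent with the faster rate of Wu et al., but shows that their rate cannot be obtained from knowledge of the cost class alone.

**Why decoupling is costly.** A regularizer must be curved in the directions that change a cost. However, curvature also amplifies sampling noise in $\hat\ell$. The proof compares these two effects in three steps.

1. Using logarithmically many environments, we show that successful imitation forces the expert to nearly minimize $J_{\hat\ell}$. The allowed error is half the Jensen gap of $R$ along any perturbation that visibly changes a cost.
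2. We show that this property is stable under statistically undetectable changes of the expert.
3. We increase the variance of a Gaussian prior in two ways. Adding small noise to all coordinates is hard to resolve from the data. Resampling a few coordinates changes a cost.

The two operations in the last step produce the same law, so they have the same average Jensen gap for every $R$. The first two steps then force this gap to grow geometrically with the variance. That is impossible for a bounded regularizer.

**Scope.** Theorem 2 does not cover costs learned using the dynamics. It also excludes regularizers that are random, or that depend on the demonstrations or the MDP. The hard class depends on $N$, and the hard MDPs have many actions. We do not treat $\eta=0$, although any tolerance $e^{-N^{o(1)}}$ leaves the exponent of $N$ unchanged under the stated size condition.

## 6 Conclusion

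We determined the worst-case expert sample complexity of decoupled imitation up to logarithmic factors, under the conditions of Corollary 3. Regularized score matching attains it and needs no assumption on the true scores. It still uses $\tilde\Theta(d/\varepsilon^2)$ times as much data as the adversarial guarantee. Two questions remain open: whether the rate can be attained efficiently for structured cost classes, and how many comparisons between expert and learner data suffice to recover the adversarial rate.

## References

- Abbeel, Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
- Ahlswede, Gács, Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 1976.
- Alvarez-Melis, Garg, Kalai. Are GANs overkill for NLP? NeurIPS, 2022.
- Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
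- Bousquet, Livni, Moran. Synthetic data generators: sequential and private. NeurIPS, 2020.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
- Dudík, Phillips, Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
- Ho, Ermon. Generative adversarial imitation learning. NeurIPS, 2016.
- Kim, Park. Imitation learning via kernel mean embedding. AAAI, 2018.
- Koltchinskii. Sparse recovery in convex hulls via entropy penalization. *Ann. Statist.*, 2009.
- Kong, Brekelmans, Ver Steeg. Information-theoretic diffusion. ICLR, 2023.
- Lee et al. Efficient exploration via state marginal matching. arXiv, 2019.
- Li et al. Near-optimal second-order guarantees for model-based adversarial imitation learning. ICLR, 2026. arXiv:2510.09487.
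- Liang, Rakhlin, Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
- Liu et al. Energy-based imitation learning. arXiv, 2020.
- Schlaginhaufen, Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- Song, Durkan, Murray, Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.
- Swamy, Choudhury, Bagnell, Wu. Of moments and matching: a game-theoretic framework for closing the imitation gap. ICML, 2021.
- Syed, Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.
- Wang, Ciliberto, Amadori, Demiris. Random expert distillation: imitation learning via expert policy support estimation. ICML, 2019.
- Wu, Chen, Swamy, Brantley, Sun. Diffusing states and matching scores: a new framework for imitation learning. ICLR, 2025. arXiv:2410.13855.
- Zhou, Li, Braverman, Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

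## A Comparison to Discriminator-Based Methods

We include the following standard argument to make the comparison self-contained. Let
$$J_{\rm adv}(Q)=\max_i\big[Q\psi_i-\hat P(\psi_i+\psi_i^2)\big].$$

**Proposition 4.** With probability at least $1-\delta$, every $\eta$-minimizer of $J_{\rm adv}$ has imitation gap $O(H\sqrt{\mathrm{Var}^{\pi^e}\epsilon}+H\epsilon)$, where $\epsilon=\log(2|I|/\delta)/N+\eta$.

*Proof.* Let $P=d^{\pi^e}$. For $|x|\le1/32$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+3x^2$. Chernoff's method and a union bound give, with probability at least $1-\delta$ and for all $i$,
$$P\psi_i-(\epsilon-\eta)\le\hat P(\psi_i+\psi_i^2)\le P\psi_i+3P\psi_i^2+(\epsilon-\eta).$$
The state distribution $Q$ of an $\eta$-minimizer therefore has $J_{\rm adv}(Q)\le\epsilon$, and so $(Q-P)\psi_i\le3P\psi_i^2+2\epsilon$. Take $\psi_i=\gamma(c^\star-b)$ with $|b-Pc^\star|\le1/N$ and $\gamma\asymp\sqrt{\epsilon/(\mathrm{Var}^{\pi^e}+\epsilon)}$. ∎

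## B Proof of Theorem 1

The gap never exceeds $H$, so we may assume $\Delta\le1/90$. Since $2\le L\le N\Delta^2$, we have $90L\le\kappa\le N$. Each $\phi_i$ is $\beta$-Lipschitz and satisfies $|\phi_i|\le1/31$. Write $A(f)=\log\mathbb E_{Z\sim\mathcal N(0,I)}e^{f(Z)}$.

### B.1 Supporting Lemmas

**Lemma 5.** For $s\in[-1,1]^d$,
$$\mathrm{SM}(g_\lambda,s)=A(f_\lambda)-f_\lambda(s)\ge-L.$$
Consequently, $\ell_\lambda(s)$ is convex in $\lambda$ and lies in $[-L,N]$.

*Proof.* Write $f=f_\lambda$ and $u(x,t)=\log\int e^{f}\,dq_t(\cdot\mid x)$. Reversibility of the OU process gives $g_\lambda(x,t)=-x+\nabla u(x,t)$. The function $u$ is bounded, is smooth for $t>0$, and satisfies $\|\nabla u\|\le e^{-t}N\beta$.

With the OU generator $\mathcal Lu=\operatorname{div}\nabla u-x\cdot\nabla u$, we have $\partial_tu=\mathcal Lu+\|\nabla u\|^2$. Integration by parts gives
$$\frac d{dt}\mathbb E\,u(s_t,t)=\mathbb E\big[2\mathcal Lu+\|\nabla u\|^2\big]=\mathbb E\big[\|\nabla u\|^2-2\langle\nabla u,\ s_t+\nabla\log q_t(s_t\mid s)\rangle\big].$$
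The right side is the integrand of $\mathrm{SM}(g_\lambda,s)$. It is $O(e^{-t}(1+t^{-1/2}))$ as a function of $t$, and hence integrable. As $t\to0$ and $t\to\infty$, $\mathbb E\,u(s_t,t)$ tends to $f(s)$ and $A(f)$ respectively. This proves the identity.

For the inequality, apply the Gibbs variational principle to $\mathcal N(s,(N\beta)^{-2}I)$:
$$A(f)\ge f(s)-\sqrt d-\tfrac d2-d\log(N\beta)\ge f(s)-L.$$
Finally, $A$ is convex, and $\ell_\lambda\le2\kappa/31+\kappa/31^2+L\le N$. ∎

**Lemma 6.** Let $P,Q$ be distributions on $[-1,1]^d$. For any $\lambda$, put $\epsilon'=\mathcal E_\lambda(P)+\mathcal E_\lambda(Q)+4\Delta$. Then every $c\in\mathcal C$ satisfies
$$|(Q-P)c|=O\big(\sqrt{\sigma^2\epsilon'}+\epsilon'\big),\qquad\sigma^2=\min(\mathrm{Var}_Pc,\mathrm{Var}_Qc).$$

*Proof.* Fix a test $\psi$, and let $e_\pm$ be point masses on indices of $\pm\psi$. Put $\lambda^\pm=(1-1/\kappa)\lambda+e_\pm/\kappa$ and $f'=(1-1/\kappa)f_\lambda$. Let $\bar\psi$ be the mean of $\psi$ under the density proportional to $e^{f'(x)-\|x\|^2/2}$. Then
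$$f_{\lambda^\pm}=f'+\log(1\pm\psi),\qquad A(f_{\lambda^\pm})=A(f')+\log(1\pm\bar\psi).$$

Both $A$ and KL are convex, $A(0)=0$, and $\mathrm{KL}(e_\pm\|\mathrm{Unif}(I))=\nu$. Therefore
$$\begin{aligned}\ell_{\lambda^\pm}&\le(1-1/\kappa)\ell_\lambda+\log(1\pm\bar\psi)-\log(1\pm\psi)+\log^2(1\pm\psi)+\Delta\\&\le\ell_\lambda\pm\bar\psi\mp\psi+3\psi^2+2\Delta,\end{aligned}$$
where the second line uses $\ell_\lambda\ge-L$.

Now add the inequalities $\mathcal E_\lambda(Q)\ge Q(\ell_\lambda-\ell_{\lambda^+})$ and $\mathcal E_\lambda(P)\ge P(\ell_\lambda-\ell_{\lambda^-})$. The terms $\bar\psi$ cancel. Since $-\psi$ is also a test,
$$|(Q-P)\psi|\le3(P+Q)\psi^2+\epsilon'.\tag{2}$$

Choose $b$ within $1/N$ of the mean of $c$ under the distribution with the smaller variance, and let $w=(P+Q)(c-b)^2$. Applying (2) to $(c-b)^2/32$ gives
$$w\le2(\sigma^2+N^{-2})+|(Q-P)(c-b)^2|\le2(\sigma^2+N^{-2})+\tfrac3{32}w+32\epsilon'.$$
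Hence $w=O(\sigma^2+\epsilon')$.

Applying (2) to $\gamma(c-b)$ gives $|(Q-P)c|\le3\gamma w+\epsilon'/\gamma$. Because $\epsilon'\ge4/\sqrt N$, the grid contains a $\gamma$ within a factor of two of $\frac1{32}\sqrt{\epsilon'/(\sigma^2+\epsilon')}$. This choice proves the claim. ∎

### B.2 Statistical Results

**Lemma 7.** Let $P=d^{\pi^e}$. With probability at least $1-\delta$, $\mathcal E_{\hat\lambda}(P)\le1080\Delta$.

*Proof.* Let $\lambda^\star$ minimize $P\ell_\lambda$. Write
$$\mathcal E=\mathcal E_{\hat\lambda}(P),\quad \mathsf K=\mathrm{KL}(\hat\lambda\|\lambda^\star),\quad z_i=(\hat P-P)(\phi_i-\phi_i^2),\quad v_i=P\phi_i^2+\Delta.$$
We begin with three deterministic inequalities:
$$\mathsf K\le\frac{\nu\mathcal E}L,\qquad\mathcal E\le\kappa\sum_i(\hat\lambda_i-\lambda_i^\star)z_i,\qquad\kappa\sum_i(\hat\lambda_i+\lambda_i^\star)v_i\le\mathcal E+6L.\tag{3}$$
The first follows from first-order optimality of $\lambda^\star$, since $P\ell_\lambda$ is a smooth convex function plus $(L/\nu)\mathrm{KL}$. The second follows from $\hat P\ell_{\hat\lambda}\le\hat P\ell_{\lambda^\star}$. For the third, a point mass on the zero test has loss $L$. Lemma 5 then gives, for every $\lambda$,
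$$\kappa\sum_i\lambda_iP\phi_i^2\le P\ell_\lambda+L\le\mathcal E_\lambda(P)+2L.$$
Sum this over $\lambda\in\{\hat\lambda,\lambda^\star\}$ and use $\kappa\Delta=L$.

Let $w_i=Nz_i^2/(9v_i)$. Bernstein's inequality gives $\Pr(w_i\ge t)\le2e^{-t}$ for $t\le N\Delta$, and hence $\mathbb Ee^{\min(w_i,N\Delta)/2}\le3$. Since $N\Delta\ge\nu+\iota$, all $w_i$ are at most $N\Delta$ with probability at least $1-\delta/2$. Markov's inequality now shows that, with probability at least $1-\delta$,
$$\sum_i\lambda_i^\star e^{w_i/2}\le6/\delta.$$

On this event, $u_i=(w_i/2-\iota)_+$ satisfies $\sum_i\lambda_i^\star e^{u_i}\le1+1/N$. The Gibbs variational principle gives $\sum_i(\hat\lambda_i+\lambda^\star_i)u_i\le\mathsf K+2/N$. We also have $w_i\le2\iota+2u_i$ and
$$\sum_i\frac{(\hat\lambda_i-\lambda_i^\star)^2}{\hat\lambda_i+\lambda_i^\star}\le2\sum_i\Big(\sqrt{\hat\lambda_i}-\sqrt{\lambda_i^\star}\Big)^2\le2\mathsf K.$$
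Together these imply
$$\sum_i\frac{(\hat\lambda_i-\lambda_i^\star)^2}{\hat\lambda_i+\lambda_i^\star}\,w_i\le6\iota\mathsf K+\frac4N .$$

Applying Cauchy–Schwarz to the middle inequality of (3), we obtain
$$\mathcal E^2\le\frac{9\kappa}N(\mathcal E+6L)\Big(6\iota\mathsf K+\frac4N\Big)\le9\Big(\frac{\mathcal E}L+6\Big)\big(6\Delta\mathcal E+4\Delta^3\big).$$
If $\mathcal E\ge\Delta$, this gives $\mathcal E\le90\Delta(\mathcal E/L+6)\le\mathcal E/2+540\Delta$. ∎

### B.3 Main Proof

Apply Lemma 6 with $P=d^{\pi^e}$, $Q=d^\pi$ and $\lambda=\hat\lambda$. Lemma 7 gives $\epsilon'=O(\Delta+\epsilon_{\rm opt})$, which proves the bound.

For the output of Algorithm 1, Assumption 2 gives
$$\begin{aligned}\mathcal E_{\hat\lambda}(d^{\pi^{(1:K)}})&\le\frac1K\sum_kd^{\pi^{(k)}}c^{(k)}+\frac{\mathrm{Regret}(K)}K\\&\le\frac1K\sum_kPc^{(k)}+\epsilon_{\rm opt}\ \le\ \mathcal E_{\hat\lambda}(P)+\epsilon_{\rm opt}.\end{aligned}$$
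This completes the proof of Theorem 1. ∎

For the upper bound in Corollary 3, replace $\ell_\lambda$ by $(\ell_\lambda+N)/(2N)\in[0,1]$. The rescaled excess risk is a decoupled objective, and tolerance $N^{-2}$ corresponds to $\epsilon_{\rm opt}=2/N$. Take $\delta=1/N$.

## C Proof of Theorem 2

### C.1 The Hard Cost Class

Let $n=\lceil C_1\Lambda\rceil$ and $\zeta=2^{-n}$. Set
$$d_0=\lfloor d/2\rfloor,\qquad G=\lfloor(\log M)/n\rfloor,\qquad F=\lceil1/v\rceil.$$
Let $B$ be the smallest power of two with $B\ge n^2\max\{1,F^{-1}\sqrt{N/(Gd_0)}\}$, and put
$$m=GFBd_0,\qquad a=\frac1{8nF\sqrt B}.$$
Since $m\le2n^2N^{3/2}d\log M$, we can choose first $C_1$ and then $C_0$ so that
$$n\ge10^3,\qquad\zeta\le\frac{\eta}{10^3nNm},\qquad d_0\ge n,\qquad G\ge400.$$
The definition of $B$ gives
$$B\ge n^2,\qquad GF^2B^2d_0\ge n^4N.\tag{4}$$

A state is a triple $(g,u,y)\in[G]\times[FB]\times\{\pm1\}^{d_0}$. We call $g$ its *group* and $(g,u)$ its *cell*. There are at most $2^d$ states, so we identify them with points of $\{\pm1\}^d$. Let $\mathcal D$ be the polytope of distributions under which the cell is uniform.

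Let $W$ be the block-diagonal matrix with $F$ Hadamard blocks of order $B$, so that $W/\sqrt B$ is orthogonal. A cost selects a row $w_g$, a coordinate $j_g$ and a sign $\varsigma_g$ for every group, and equals
$$c(g,u,y)=\tfrac12\big(|W_{w_gu}|+\varsigma_gW_{w_gu}\,y_{j_g}\big)\in\{0,1\}.$$
There are at most $(2FBd_0)^G\le M$ such costs. Every $U\in\mathcal D$ has $Uc\le1/F\le v$. Flipping all the signs replaces $Uc$ by $1/F-Uc$.

Any polytope $\mathcal K\subseteq\mathcal D$ defines an MDP with one action for each vertex. That action draws the next state from the vertex, regardless of the current state. The state distributions of all policies then form exactly $\mathcal K$.

Fix a decoupled method. We will refute the following statement.

> **(H)** Let $\mathcal K\subseteq\mathcal D$ be any polytope, let $c\in\mathcal C$, and let $P$ be a vertex of $\mathcal K$ that minimizes $U\mapsto Uc$. Train $\hat\ell$ on $N$ samples from $P$. With probability at least $1-\frac1{32n}$, every $\eta$-minimizer $U$ of $J_{\hat\ell}$ on $\mathcal K$ satisfies $(U-P)c\le\frac a{96n^2}$.

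We assume (H) throughout Appendices C.2 and C.3.

### C.2 Supporting Lemmas

For a cost $\ell$ with values in $[0,1]$, let $\bar J_\ell=J_\ell-\min_{\mathcal D}J_\ell$. On $\mathcal D$, this function is convex, takes values in $[0,2]$, and is 2-Lipschitz in total variation.

An *$\alpha$-split* of $P\in\mathcal D$ is a random pair $(Q,c)\in\mathcal D\times\mathcal C$ such that:

- $\mathbb EQ=P$;
- $\Pr[(Q-P)c\ge\alpha]\ge3/4$;
- $\Pr[(U-U')c\ge0]\ge1/2$ for all $U,U'\in\mathcal D$.

Its *price* is $\mathbb ER(Q)-R(P)\ge0$. Let $\Gamma(P)$ be the smallest price of an $(a/n)$-split of $P$, or $\infty$ if there is none. By weak compactness, the minimum is attained and $\Gamma$ is lower semicontinuous. We say that $\ell$ *fits* $P$ if $\bar J_\ell(P)\le\Gamma(P)/2$.

**Lemma 8 (Imitation forces estimation).** For every $P\in\mathcal D$, we have $\Gamma(P)\ge2\eta$. Moreover, the cost trained on $N$ samples from $P$ fits $P$ with probability at least $3/4$.

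*Proof.* Assume $\Gamma=\Gamma(P)$ is finite. Draw an optimal split $(Q,c)$ independently of the training, and put $\gamma=1/(48n)$. Whenever $(Q-P)c\ge a/n$, define the polytopes
$$\mathcal A_0=\{U\in\mathcal D:(U-P)c\ge0\},$$
$$\mathcal K_i=\mathrm{conv}\big(\{P\}\cup((1-\gamma)\mathcal A_i+\gamma Q)\big),\qquad\mathcal A_{i+1}=\tfrac12(P+\mathcal K_i),\qquad 0\le i<n.$$
All of them lie in $\mathcal A_0$. Every point of the base $(1-\gamma)\mathcal A_i+\gamma Q$ exceeds $P$ in cost by at least $\gamma a/n$, which is twice the threshold in (H). So $P$ is the unique optimal vertex of $\mathcal K_i$. Also, any point of $\mathcal K_i$ that meets the threshold puts weight at most $1/2$ on the base, and therefore lies in $\mathcal A_{i+1}$.

Condition on $\hat\ell$, and write $\bar J=\bar J_{\hat\ell}$. Let $\xi$ be a subgradient of $\bar J$ at $P$, and define
$$X=\bar J(Q)+\langle\xi,Q-P\rangle_- ,$$
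where $x_-=\max(-x,0)$. The inner product has mean zero, and its positive part is at most $\bar J(Q)$. Hence $\mathbb EX\le2\mathbb E\bar J(Q)=2(\bar J(P)+\Gamma)$.

The three events
$$(Q-P)c\ge a/n,\qquad\min_{\mathcal A_0}\bar J=0,\qquad X\le16(\bar J(P)+\Gamma)\tag{5}$$
have probabilities at least $3/4$, $1/2$ and $7/8$. For the second, apply the last property of a split to a minimizer of $\bar J$ and to $P$. All three events therefore hold with probability at least $1/8$.

Suppose that (5) holds, and that the conclusion of (H) holds on every $\mathcal K_i$. Then the minimizer over $\mathcal K_i$ lies in $\mathcal A_{i+1}$, and no point of the base is an $\eta$-minimizer. By convexity and $\bar J\ge0$,
$$\min_{\mathcal A_{i+1}}\bar J\le\min_{\mathcal A_i}\bar J+\gamma\bar J(Q)-\eta .$$
Summing gives $\min_{\mathcal A_n}\bar J\le n\gamma\bar J(Q)-n\eta$.

On the other hand, induction shows that every point of $\mathcal A_n$ has the form $P+t(Q-P)+t'(U-P)$, with $U\in\mathcal D$, $0\le t\le\gamma$ and $0\le t'\le2^{-n}$. The Lipschitz and subgradient inequalities give
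$$\min_{\mathcal A_n}\bar J\ge\bar J(P)-\gamma\langle\xi,Q-P\rangle_--2\zeta .$$
Combining the two bounds,
$$\bar J(P)\le n\gamma X-\eta\le\tfrac13(\bar J(P)+\Gamma)-\eta,$$
and so $\bar J(P)\le\Gamma/2-\eta$.

Consequently, if $\bar J(P)>\Gamma/2-\eta$, then the method fails on some $\mathcal K_i$ with probability at least $1/8$ over the split. These polytopes are independent of the training. By (H) and Fubini's theorem,
$$\Pr[\bar J(P)>\Gamma/2-\eta]\le8n\cdot\tfrac1{32n}=\tfrac14.$$
Both claims follow, since $\bar J\ge0$. ∎

**Lemma 9 (Stability).** Suppose $P$ has full support and has an $a$-split of price $\Gamma_1$. Let $P'\in\mathcal D$ satisfy
$$\|P'/P-1\|_\infty\le\tfrac18,\qquad\chi^2(P'\|P)\le\tfrac1{1000N}.\tag{6}$$
Then every $\ell$ that fits $P'$ satisfies $\bar J_\ell(P)\le6\Gamma_1/n+4\zeta$.

*Proof.* For $|t|\le8$, let $P_t=P+t(P'-P)$, which lies in $\mathcal D$ by (6). Put
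$$S(t)=R(P_t)+R(P_{-t})-2R(P).$$
On $[0,8]$, this function is nondecreasing and takes values in $[0,2]$.

Let $t\ge0$ and $t'=t/(1-1/n)\le8$. If $(Q,c)$ is the given split, then $\big((1-1/n)P_{\pm t'}+Q/n,\ c\big)$ is an $(a/n)$-split of $P_{\pm t}$. Convexity of $R$ gives
$$\Gamma(P_t)+\Gamma(P_{-t})\le(1-\tfrac1n)S(t')-S(t)+\tfrac2n\Gamma_1\le S(t')+\tfrac2n\Gamma_1.\tag{7}$$

By (6) and Pinsker's inequality, $P_t^{\otimes N}$ and $P_{-t}^{\otimes N}$ are at total variation distance less than $1/2$. Lemma 8 then provides a cost $\ell'$ that fits both $P_t$ and $P_{-t}$. Linear terms cancel in a second difference, so
$$S(t)=\bar J_{\ell'}(P_t)+\bar J_{\ell'}(P_{-t})-2\bar J_{\ell'}(P)\le\tfrac12S(t')+\Gamma_1/n .$$
Since $2(1-1/n)^{-n}\le8$, we may iterate this $n$ times from $t=2$. The result is $S(2)\le2\Gamma_1/n+2\zeta$.

Now let $\ell$ fit $P'=P_1$, and put $f(t)=\bar J_\ell(P_t)\ge0$. By (7), $2f(1)\le S(2)+2\Gamma_1/n$. Convexity gives $3f(0)\le2f(1)+f(-2)$, and $f(2)\ge0$ gives $f(-2)\le S(2)+2f(0)$. Therefore
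$$f(0)\le2f(1)+S(2)\le6\Gamma_1/n+4\zeta.\qquad∎$$

### C.3 Statistical Results

For $\mu\in[-1,1]^m$, let $P_\mu\in\mathcal D$ draw a uniform cell $(g,u)$ and then independent signs $y_j$ with means $\mu_{g,u,j}$. Note that $\mathrm{TV}(P_\mu,P_{\mu'})\le\|\mu-\mu'\|_1$.

Define the orthogonal change of coordinates $\tilde\mu_{g,w,j}=B^{-1/2}\sum_uW_{wu}\mu_{g,u,j}$. In these coordinates,
$$P_\mu c=\frac1{2F}+\frac1{2GF\sqrt B}\sum_g\varsigma_g\,\tilde\mu_{g,w_g,j_g}.\tag{8}$$

Let $[\theta]$ denote $\theta$ clipped entrywise to $[-\frac12,\frac12]$. With $Z\sim\mathcal N(0,I_m)$, set
$$p=\frac n{FBd_0}\le\frac1{n^2},\qquad\rho_i=\frac{(1-p)^{-i}}n,\qquad e_i=\mathbb E\,R(P_{[\rho_iZ]}),\qquad D_i=e_{i+1}-e_i .$$
We have $D_i\le1$, and $\rho_i\le2/n$ for $0\le i\le n+1$.

Fix $1\le i\le n$ and draw $\theta\sim\mathcal N(0,\rho_i^2I)$. We couple $\theta$ to the two neighboring scales, using independent randomness for each.

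- **Up, by resampling.** Treat the coordinates of $\tilde\theta$ independently. With probability $p$, replace a coordinate by a fresh $\mathcal N(0,\rho_{i+1}^2)$ variable. Otherwise divide it by $1-p$. Call the result $\tilde\theta^+$. Then $\theta^+\sim\mathcal N(0,\rho_{i+1}^2I)$ and $\mathbb E[\theta^+\mid\theta]=\theta$.
- **Down, by noisy observation.** Let $Y=\theta+\tau Z$, where $\rho_i^2/(\rho_i^2+\tau^2)=(1-p)^2$. Given $Y$, the law of $\theta$ is $\mathcal N((1-p)^2Y,(1-p)^2\tau^2I)$. Hence $\mathbb E[\theta^+\mid Y]\sim\mathcal N(0,\rho_{i-1}^2I)$.

The noise level satisfies
$$\tau^2\le3p\rho_i^2\le\frac{12}{nFBd_0}.\tag{9}$$

Define
$$Q=P_{[\theta^+]},\qquad P^\theta=\mathbb E[Q\mid\theta],\qquad\Gamma_1(\theta)=\mathbb E[R(Q)\mid\theta]-R(P^\theta)\ge0.$$
The slices of $\theta^+$ with different $j$ are independent given $\theta$, and also given $Y$. Since $P_\mu$ is affine in each slice,
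$$P^\theta=P_{\mu(\theta)}\ \text{ with }\ \mu(\theta)=\mathbb E\big[[\theta^+]\mid\theta\big],\qquad\mathbb E[Q\mid Y]=P_{\mathbb E[[\theta^+]\mid Y]}.$$

Gaussian tails give $\mathbb E\|[\theta^+]-\theta^+\|_1\le me^{-n^2/32}\le\zeta^3$. Clipping is a contraction, and it fixes any conditional mean of $[\theta^+]$. So, under either conditioning, exchanging clipping with conditional expectation costs at most $\zeta^3$ in expected $\ell_1$ norm. It follows that
$$|\mathbb ER(P^\theta)-e_i|\le\zeta^3,\qquad|\mathbb ER(\mathbb E[Q\mid Y])-e_{i-1}|\le\zeta^3,\qquad|\mathbb E\Gamma_1(\theta)-D_i|\le\zeta^3.\tag{10}$$

Call $\theta$ *regular* if
$$\|\theta\|_\infty\le\tfrac12,\qquad\|\theta\|_2^2\le2m\rho_i^2,\qquad\mathbb E\big[\|[\theta^+]-\theta^+\|_1\mid\theta\big]\le\zeta^2.$$
Gaussian tails, chi-square tails and Markov's inequality show that $\theta$ is regular with probability at least $1-3\zeta$.

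**Lemma 10 (Resampling changes a cost).** For regular $\theta$, the distribution $P^\theta$ has an $a$-split of price $\Gamma_1(\theta)$. Consequently, $D_i\ge\eta$.

*Proof.* Condition on a regular $\theta$. In each group, choose $(w_g,j_g)$ uniformly among the resampled coordinates. Let $\xi_g$ be its fresh value and let $\varsigma_g=\operatorname{sign}\xi_g$. If a group has no resampled coordinate, choose its coordinate and sign uniformly. This defines a random cost $c$. Its signs are uniform and independent of the chosen coordinates, so the last property of a split holds.

With probability at least $1-Ge^{-n}$, every group has a resampled coordinate. Given this event, the groups are independent and each chosen coordinate is uniform within its group. The average
$$\frac1G\sum_g\varsigma_g(\tilde\theta^+-\tilde\theta)_{g,w_g,j_g}=\frac1G\sum_g\big(|\xi_g|-\varsigma_g\tilde\theta_{g,w_g,j_g}\big)$$
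then has mean $\rho_{i+1}\sqrt{2/\pi}$ and variance at most $3\rho_{i+1}^2/G$. By Chebyshev's inequality, it is at least $\rho_{i+1}/2\ge1/(2n)$ with probability at least $0.9$.

Regularity gives $\|\mu(\theta)-\theta\|_1\le\zeta^2$. It also gives $\|[\theta^+]-\theta^+\|_1\le\zeta$ with probability at least $1-\zeta$. By (8), with probability at least $3/4$,
$$(Q-P^\theta)c\ge\frac1{4nF\sqrt B}-2\zeta\ge a.$$
Thus $(Q,c)$ is an $a$-split.

Every $a$-split is also an $(a/n)$-split, so Lemma 8 gives $\Gamma_1(\theta)\ge2\eta$ for regular $\theta$. By (10), $D_i\ge2\eta(1-3\zeta)-\zeta^3\ge\eta$. ∎

The next proof uses a consequence of Gaussian isoperimetry (Borell, 1975). If a Borel set has standard Gaussian measure at least $2^{-n}$, then its open Euclidean $3\sqrt n$-neighborhood has measure at least $1-2^{-n}$.

**Lemma 11 (Sampling noise has a small price).** $D_{i-1}\le6D_i/n+25\zeta$.

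*Proof.* **Step 1: simulate the demonstrations from $Y$.** Let $r=\lceil2N/(GFB)\rceil+n$. By (4) and (9), $r\tau^2\le n^{-2}$.

The mean of independent vectors $Y^{(1)},\dots,Y^{(r)}\sim\mathcal N(\theta,r\tau^2I)$ is sufficient for $\theta$ and has the law of $Y$. We can therefore generate these vectors from $Y$ without knowing $\theta$. Draw $N$ uniform cells. At the $h$-th occurrence of a cell, draw independent signs whose means are the corresponding entries of $Y^{(h)}$, clipped to $[-1,1]$. If $h>r$, draw them arbitrarily.

By Chernoff's bound, some cell occurs more than $r$ times with probability at most $GFBe^{-n}$. For regular $\theta$, the simulated sign means are within $\zeta^2+me^{-n^2/8}$ of $\mu(\theta)$ in $\ell_1$ norm. So the simulated sample is within total variation $1/20$ of $(P^\theta)^{\otimes N}$.

Let $\hat\ell$ be trained on this sample. It is independent of $\theta$ given $Y$. By Lemma 8, it fits $P^\theta$ with probability at least $0.7$ for every regular $\theta$.

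**Step 2: amplify the success probability.** Let $\Theta(\ell)=\{\theta:\ell\text{ fits }P^\theta\}$. Call $y\in\mathbb R^m$ *good* if some $\Theta(\ell)$ has posterior probability greater than $\zeta$ given $Y=y$. The good points form an open set. Conditional independence gives
$$\Pr[\theta\in\Theta(\hat\ell),\ Y\text{ is not good}]\le\zeta .$$
By Markov's inequality, this event has probability at most $0.2$ given $\theta$, except on a set of $\theta$ of probability $5\zeta$. Hence $\Pr[Y\text{ is good}\mid\theta]\ge1/2$, except on a set of $\theta$ of probability $8\zeta$. By isoperimetry, $Y$ lies within $3\tau\sqrt n$ of a good point with probability at least $1-9\zeta$.

Fix such a $Y$, a nearby good point $y$, and a cost $\ell$ witnessing that $y$ is good. The posteriors at $Y$ and $y$ differ by a translation of length at most $3\tau\sqrt n$. A second use of isoperimetry shows that, with probability at least $1-\zeta$ given $Y$, some $\theta'\in\Theta(\ell)$ satisfies $\|\theta-\theta'\|_2\le6\tau\sqrt n$.

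**Step 3: apply stability.** Put $\omega=\mu(\theta')-\mu(\theta)$. Using the same resampling for both arguments shows that $\mu(\cdot)$ is 2-Lipschitz in Euclidean norm. By (9),
$$\|\omega\|_2^2\le\frac{1728}{FBd_0}.$$
All the means lie in $[-\frac12,\frac12]$. The product form of the distributions and (4) therefore give
$$\Big\|\frac{P^{\theta'}}{P^\theta}-1\Big\|_\infty\le e^{2\sqrt{d_0}\|\omega\|_2}-1\le e^{84/n}-1\le\frac18,$$
$$\chi^2(P^{\theta'}\|P^\theta)\le\frac1{GFB}\sum_{g,u}\Big(\prod_j\big(1+\tfrac43\omega_{g,u,j}^2\big)-1\Big)\le\frac{3\|\omega\|_2^2}{GFB}\le\frac{5184}{n^4N}.$$
So (6) holds. If $\theta$ is also regular, Lemmas 9 and 10 give $\bar J_\ell(P^\theta)\le6\Gamma_1(\theta)/n+4\zeta$.

The cost $\ell$ is fixed given $Y$, and $\mathbb E[P^\theta\mid Y]=\mathbb E[Q\mid Y]$. Its linear term therefore cancels in the following identity:
$$\begin{aligned}\mathbb E[R(P^\theta)\mid Y]-R(\mathbb E[Q\mid Y])&=\mathbb E[\bar J_\ell(P^\theta)\mid Y]-\bar J_\ell(\mathbb E[Q\mid Y])\\&\le\tfrac6n\mathbb E[\Gamma_1(\theta)\mid Y]+6\zeta+2\Pr[\theta\text{ is not regular}\mid Y].\end{aligned}$$
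The inequality uses $0\le\bar J_\ell\le2$. Neither end of this display involves the choice of $\ell$.

For the remaining values of $Y$, which have probability at most $9\zeta$, the left side is at most one. Taking expectations and applying (10) proves the lemma. ∎

### C.4 Main Proof

Under (H), iterate Lemma 11 over $i=2,\dots,n$ and use $D_n\le1$. This gives
$$D_1\le(6/n)^{n-1}+50\zeta\le52\zeta<\eta,$$
which contradicts Lemma 10.

Hence (H) fails for some $(\mathcal K,c,P)$. Take the MDP defined by $\mathcal K$, set $c^\star=c$, and let the expert always play the action of $P$. This expert is deterministic and optimal, and $\mathrm{Var}^{\pi^e}\le Pc\le v$. Optimality makes every imitation gap nonnegative, so
$$\mathbb E\,\mathrm{Gap}_\eta\ge\frac1{32n}\cdot\frac{Ha}{96n^2}=\Omega\Big(\frac{H}{n^4F\sqrt B}\Big).$$

By the definition of $B$,
$$F\sqrt B\le\sqrt2\,n\max\Big\{F,\ \sqrt F\Big(\frac N{Gd_0}\Big)^{1/4}\Big\}.$$
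Substituting $F\le2/v$, $Gd_0=\Omega(d\log M/n)$ and $n=O(\Lambda)$ proves Theorem 2.

When $v\ge\sqrt{d\log M/N}$, the second term in the theorem's minimum is the smaller one. This gives the lower bound in Corollary 3. ∎
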